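# Benign Optimization Landscapes for Dictionary Learning up to Nearly Quadratic Overcompleteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a dictionary $A\in\mathbb R^{n\times m}$ by $\ell^4$-norm optimization. Qu, Zhai, Li, Zhang and Zhu proved that the landscape over the sphere is globally benign for incoherent tight frames with $m/n$ somewhat below 3, and conjectured that this persists up to $m\approx n^2$. We first find the limit of their formulation under their assumptions. At coherence $\mu$ it is benign whenever $m/n<3(1-\mu)$, and this threshold is sharp. We then pass the threshold by evaluating the $\ell^4$ loss on a matrix variable, restricted to a subspace computed from the same fourth-order moments. For random dictionaries the new landscape is globally benign up to $m=n^2/\mathrm{polylog}(n)$. For every unit norm tight frame of near-optimal coherence it is globally benign up to $m=n^{13/12}/\mathrm{polylog}(n)$. These guarantees hold for finite samples, with inverse polynomial strict saddle parameters.

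## 1 Introduction

Many signals are well described by a few atoms from a large collection, and that collection often has to be learned from the signals themselves. In **overcomplete dictionary learning (ODL)** one observes
$$Y=AX\in\mathbb R^{n\times p},$$
where $X\in\mathbb R^{m\times p}$ is sparse, and seeks the columns $a_1,\dots,a_m$ of $A$. We ask how large the overcompleteness $K=m/n$ can be while local search still succeeds from every starting point.

**Prior arts on optimization landscapes.** Benign landscapes are known for orthogonal tensor decomposition [GHJY15] and for complete dictionaries [SQW17]. Sanjabi et al. [SBRL19] allow non-orthogonal components when $m\mu$ is small.

The closest work is that of Qu et al. [QZL+19], who maximize $\|Y^\top q\|_4^4$ over the sphere. For unit norm tight frames, their main theorem excludes spurious local optima when
$$K\le 3\big(1+6\mu+6\xi^{3/5}\mu^{2/5}\big)^{-1},\qquad p\ge\widetilde\Omega(\theta K^4n^6),\tag{1.1}$$
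where $\xi>64$ and $\theta$ is the sparsity level. They leave open larger $K$, random dictionaries, and convergence rates.

For random components with $m$ nearly $n^2$, Ge and Ma [GM17] and Kileel, Klock and Pereira [KKP21] exclude spurious optima only within a level set that does not contain a typical starting point. The global theorem of [KKP21] needs $\|A\|$ close to one.

Algebraic, sum-of-squares and spectral algorithms do decompose fourth-order tensors of rank nearly $n^2$ [DCC07, MSS16, HSS19]. Our contribution therefore concerns the landscape, and not polynomial-time solvability. Our preconditioning adapts the lifting step of Hopkins, Schramm and Shi [HSS19]. A different lifting has been used to remove spurious minimizers in matrix sensing [MMLS23].

**Contributions.** Our main finding is the following.

> The $\ell^4$ landscape over vectors can fail at $m=3n$. Over a suitable space of matrices, it is globally benign for random dictionaries until $m$ is nearly $n^2$.

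1. **The sharp threshold.** For the objective and model of [QZL+19], we replace (1.1) by $K<3(1-\mu)$ and, for a fixed margin, $p\gtrsim n^3/\theta$. Matching counterexamples disprove the conjecture under their deterministic assumptions (Theorem 2.5 and Proposition 2.6).
2. **Nearly quadratic overcompleteness.** For random dictionaries, a lifted $\ell^4$ problem is benign on its whole sphere for $m\le cn^2/\log^{12}n$, given $\widetilde O(\theta K^2m^{5/2})$ samples (Theorem 3.1(a)).
3. **Arbitrary incoherent tight frames.** The lifted problem is also benign for every unit norm tight frame with $\mu K^3n^{1/4}\le c$, where $\mu\ge n^{-1/2}$ bounds the coherence (Theorem 3.1(b)).

**Organization.** Section 2 treats the vector problem and Section 3 the lifted problem. Section 4 lists open questions. All proofs are in the appendices.

## 2 Overcomplete Dictionary Learning over the Sphere

### 2.1 Basic Assumptions

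Throughout, $m\ge n\ge3$. We consider two classes of dictionaries and one model for the coefficients.

**Assumption 2.1 (Incoherent tight frame).** $A$ is a unit norm tight frame (UNTF): $\|a_i\|=1$ and $AA^\top=KI$. Moreover $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$.

**Assumption 2.2 (Random dictionary).** The columns of $A$ are independent and uniform on $\mathbb S^{n-1}$.

**Assumption 2.3 (Bernoulli–Gaussian $X$).** $X$ is independent of $A$ and has independent entries. Each entry is standard normal with probability $\theta\in[1/m,1/2]$, and zero otherwise.

### 2.2 Problem Formulation

The problem of [QZL+19] is
$$\boxed{\ \min_q\ \varphi_{\rm DL}(q):=-\frac{\|Y^\top q\|_4^4}{12\theta(1-\theta)p},\quad\text{s.t.}\quad\|q\|=1.\ }$$
For a UNTF, its expectation on the sphere equals $\varphi_{\rm T}(q):=-\frac14\|A^\top q\|_4^4$ plus a constant. We use a quantitative strict saddle property, stated with Riemannian derivatives.

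**Definition 2.4.** An even function $\varphi$ on a unit sphere is *$\gamma$-benign with minimizers $\pm z_1,\dots,\pm z_m$* if there are $2m$ disjoint spherical caps, each containing one of these points, such that:

1. on each cap $\operatorname{Hess}\varphi\succeq\frac12I$, and the given point is the unique critical point;
2. at every point outside the caps, $\|\operatorname{grad}\varphi\|\ge\gamma$ or $\lambda_{\min}(\operatorname{Hess}\varphi)\le-\gamma$.

Such a function has exactly $2m$ local minimizers.

### 2.3 Geometric Analysis of the Landscape

**Theorem 2.5 (Global geometry up to the threshold).** Suppose Assumptions 2.1 and 2.3 hold, with
$$\mu\le\frac1{40},\qquad\Delta:=3(1-\mu)-K>0,\qquad p\ge\frac{Cn^3}{\theta\Delta^2}.$$
With probability at least $1-e^{-n}$, $\varphi_{\rm DL}$ is $\frac{\Delta}{1100n}$-benign, and its minimizers $\pm q_i$ satisfy $\|q_i-a_i\|\le5\mu^2+1/n$.

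**Proposition 2.6 (Spurious minimizers beyond the threshold).** Let $s\ge2$ divide $n$, and put $\nu=\frac{K-1}{s-1}$. Suppose $3(1-\nu)<K<s$. There is a UNTF of coherence at most $\max\{\nu,C\sqrt{\log m/n}\}$ for which $\varphi_{\rm T}$ has a critical point $q$ with positive definite Hessian and
$$\|A^\top q\|_\infty^2=K/s,\qquad\varphi_{\rm T}(q)=-K^2/(4s).$$

**Remark 1.** Since $\varphi_{\rm T}(a_i)\le-\frac14$, this minimizer is spurious when $s>K^2$. Being nondegenerate, it survives in $\varphi_{\rm DL}$ for large $p$.

- Taking $s=n$ gives counterexamples for every $3\le K<\sqrt n$, with coherence $O(\sqrt{\log n/n})$.
- Fix $s$, and let $n\to\infty$ and $K\downarrow\frac{3s}{s+2}$. The counterexamples then approach the line $K=3(1-\mu)$ at $\mu=\frac2{s+2}$. So neither the constant 3 nor the coefficient of $\mu$ can be improved.

For comparison, at $K=2$ condition (1.1) requires $\mu<4\cdot10^{-6}$, while Theorem 2.5 allows $\mu=1/40$.

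## 3 Highly Overcomplete Dictionary Learning

### 3.1 Problem Formulation

Proposition 2.6 shows that covering all incoherent tight frames with $K\ge3$ requires a new formulation. We enlarge the variable and continue to use only fourth moments.

**The fourth-order cumulant.** For a square matrix $Z$, write $Z^\circ=Z-\frac{\operatorname{tr}Z}{n}I$. Identify the traceless symmetric matrices isometrically with $\mathbb R^d$, where $d=\frac{n(n+1)}2-1$. Set
$$b(q)=(qq^\top)^\circ,\qquad b_i=b(a_i),\qquad B=[b_1\ \cdots\ b_m]\in\mathbb R^{d\times m},\qquad T=BB^\top.$$
We take $\theta$ to be known and $p$ to be even. An unbiased estimate of $T$ is
$$\widehat T=\frac1{3\theta(1-\theta)p}\sum_{k=1}^{p/2}\big(u_ku_k^\top-v_kv_k^\top\big),$$
where $u_k=b(y_{2k-1})-b(y_{2k})$ and $v_k=(y_{2k-1}y_{2k}^\top+y_{2k}y_{2k-1}^\top)^\circ$ are vectors in $\mathbb R^d$.

**Preconditioning.** Our targets are the rank-one matrices $a_ib_i^\top\in\mathbb R^{n\times d}$. Their rows lie in the range of $T$. They also belong to the fixed space $\mathcal Y=\operatorname{span}\{q\,b(q)^\top:q\in\mathbb R^n\}$, whose orthogonal projector we call $\Pi$. Following [HSS19], we intersect these two constraints spectrally.

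1. Let $P$ project onto the eigenvectors of $\widehat T$ with eigenvalue at least $\frac12$. Let $\mathcal P$ be the map $Q\mapsto QP$.
2. Let $\mathcal L$ be the span of the eigenvectors of $\Pi\mathcal P\Pi$ with eigenvalue at least $\frac12$.

**The lifted problem.** We solve
$$\boxed{\ \min_Q\ \varphi_{\rm L}(Q):=-\tfrac14\big\langle(QQ^\top)^\circ,\widehat T(QQ^\top)^\circ\big\rangle,\quad\text{s.t.}\quad Q\in\mathcal L,\ \ \|Q\|_F=1.\ }$$
With $T$ in place of $\widehat T$, the loss is $-\frac14\sum_i(\|Q^\top a_i\|^2-\frac1n)^2$. For a UNTF this equals $-\frac14\sum_i\|Q^\top a_i\|^4$ plus a constant, which is $\varphi_{\rm T}$ with a matrix argument.

### 3.2 Geometric Analysis and Nonconvex Optimization

**Theorem 3.1 (Global geometry of the lifted landscape).** There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$, and suppose that Assumption 2.3 holds together with one of these conditions.

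**(a)** $A$ satisfies Assumption 2.2, and
$$m\le\frac{\varepsilon^4n^2}{\log^{12}n},\qquad\frac p{\log^5p}\ge\varepsilon^{-2}\theta K^2m^{5/2}.$$

**(b)** $A$ satisfies Assumption 2.1 for some $\mu\ge n^{-1/2}$, and
$$\mu K^3n^{1/4}\le\varepsilon,\qquad\frac p{\log^5p}\ge\varepsilon^{-2}\theta K^7m^{5/2}.$$

Then, with probability at least $1-Cn^{-10}$, $\dim\mathcal L=m$ and $\varphi_{\rm L}$ is $(c/m)$-benign on the unit sphere of $\mathcal L$. Its minimizers $\pm Q_1,\dots,\pm Q_m$ satisfy
$$\|Q_i-a_ib_i^\top\|_F\le C\varepsilon.$$
In particular, the leading left singular vector of $Q_i$ is within $O(\varepsilon)$ of $\pm a_i$.

**Remark 2.**

- Part (a) reaches the range conjectured in [QZL+19], up to logarithms. The exponent 2 is the natural limit of the construction, since the range of $T$ is all of $\mathbb R^d$ once $m\ge d$.
- The sample size in (a) is at most $\widetilde O(\theta K^4n^3)$, against $\widetilde O(\theta K^4n^6)$ in (1.1).
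- For $\mu=O(\sqrt{\log n/n})$, part (b) allows $K$ of order $n^{1/12}/\log^{1/6}n$. It thus covers frames on which the vector problem fails.

**Remark 3 (Exact recovery).** The proof also applies when $\widehat T$ is replaced by the identity in the loss. The problem then maximizes the $\ell^4$-norm of the singular values of $Q$, for which rank-one matrices are globally optimal. In case (a) with $\widehat T=T$, we have $\mathcal L=\operatorname{span}\{a_ib_i^\top\}$. The local minimizers of this variant are then exactly the normalized targets.

**From geometry to optimization.** Up to additive constants, both objectives are quartic forms bounded by an absolute constant on their spheres. Their derivatives are therefore bounded too. From any initialization, the Riemannian trust-region method finds a point with gradient norm below $\gamma$ and Hessian above $-\gamma I$ in $O(\gamma^{-3})$ iterations [BAC19]. It thus reaches a strongly convex cap within $O(n^3/\Delta^3)$ iterations for $\varphi_{\rm DL}$, and within $O(m^3)$ for $\varphi_{\rm L}$.

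**Brief sketch of analysis.** The space $\mathcal L$ has coordinates $x\in\mathbb R^m$ with $Q\approx\sum_ix_ia_ib_i^\top$. At spread-out $x$ the available curvature is only of order $1/m$, so a small additive error bound is not enough. We prove instead that the loss is invariant under sign changes of the coordinates, up to an error $O(\varepsilon)\|x\|_4^4$. Flipping the signs of $x$ at random then gives a direction of negative curvature (Appendix C). The main estimate is Lemma D.3, which provides this relative error bound uniformly in $x$.

## 4 Conclusion & Future Work

The barrier at $K=3$ is real for the vector formulation on tight frames, and it can be removed without higher-order statistics. Several questions remain.

**Worst-case frames.** The exponent in Theorem 3.1(b) is unlikely to be optimal. Is there a condition that involves only $K$ and $\mu$?

**Cheaper preconditioning.** Computing $\mathcal L$ requires an eigendecomposition in dimension $O(n^3)$. It would be useful to replace this step by a penalty.

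**Convolutional dictionaries.** Lemma D.3 uses the independence of the columns, so it does not apply to shifts of random filters.

## Appendix A. Notations and Basic Tools

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The norm $\|\cdot\|$ is Euclidean or spectral, $\odot$ is the entrywise product, and $D_x=\operatorname{diag}(x)$. The matrices $A_J,B_J$ consist of the columns indexed by $J$. We write $G=A^\top A$ and $H=B^\top B$, so that $H_{ij}=G_{ij}^2-1/n$. Thus $H=hI+H_0$, where $h=1-1/n$ and $H_0$ has zero diagonal.

**(T1) Quartic forms** [Ban38]. If a quartic form satisfies $|e|\le\delta$ on the unit sphere, its symmetric 4-linear form has norm at most $\delta$. Hence $e$ is $4\delta$-Lipschitz there. The Riemannian gradient and Hessian of $e/4$ have norms at most $\delta$ and $4\delta$.

**(T2) Moments of sums** ([Lat97], after symmetrization). For i.i.d. $Z_1,\dots,Z_p$ and $r\ge2$,
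$$\Big\|\sum_k(Z_k-\mathbb EZ_k)\Big\|_{L^r}\lesssim\sup_{2\le s\le r}\frac rs\Big(\frac pr\Big)^{1/s}\|Z_1\|_{L^s}.$$

**(T3) Matrix Bernstein** [Tro15]. Let $Z_k$ be independent positive semidefinite $D\times D$ matrices with $\|Z_k\|\le R$ and $\|\sum_k\mathbb EZ_k\|\le\nu$. With probability at least $1-2De^{-t}$,
$$\Big\|\sum_k(Z_k-\mathbb EZ_k)\Big\|\lesssim\sqrt{\nu Rt}+Rt,\qquad\text{and so}\qquad\Big\|\sum_kZ_k\Big\|\lesssim\nu+Rt.$$

**(T4) Uniform vectors** [Ver18]. For $a$ uniform on $\mathbb S^{n-1}$, a unit vector $q$, and a square matrix $Z$,
$$\mathbb P(|\langle a,q\rangle|\ge t)\le2e^{-cnt^2},\qquad\mathbb E(a^\top Za)^2\le\frac{(\operatorname{tr}Z)^2+2\|Z\|_F^2}{n^2}.$$
Under Assumption 2.2, for fixed $J$, we have $\|A_J\|^2\lesssim1+(|J|+t)/n$ with probability at least $1-2e^{-t}$.

**(T5) Products of spheres** ([Led01], by tensorizing the log-Sobolev inequality). If a subset of $(\mathbb S^{n-1})^s$ has probability at least $\frac12$, its Euclidean $r$-neighborhood has probability at least $1-2e^{-cnr^2}$.

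**Lemma A.1 (Caps).** Let $A$ be a UNTF with $K\le3$ and $\mu\le\frac1{40}$. Let $\varphi=\varphi_{\rm T}-e/4$, where the quartic form $e$ satisfies $|e|\le\delta\le\frac1{100}$ on the sphere. The $2m$ caps $\pm\langle a_i,q\rangle\ge\sqrt{39/40}$ are disjoint, and $\operatorname{Hess}\varphi\succeq\frac12I$ on them. Each contains exactly one critical point, within $5\mu^2+2\delta$ of its center.

*Proof.* Let $q$ lie in the cap of $a_i$, and put $\zeta=A^\top q$. For $j\ne i$ we have $\zeta_j^2\le(\mu+40^{-1/2})^2<0.034$, so the caps are disjoint. A unit vector $v\perp q$ has $\langle a_i,v\rangle^2\le\frac1{40}$. Hence
$$\operatorname{Hess}\varphi_{\rm T}[v,v]=\|\zeta\|_4^4-3\sum_j\zeta_j^2\langle a_j,v\rangle^2\ge\big(\tfrac{39}{40}\big)^2-3\big(\tfrac1{40}+0.034K\big)>0.56,$$
and (T1) gives the Hessian bound. At the center,
$$\|\operatorname{grad}\varphi(a_i)\|\le\Big\|\sum_{j\ne i}G_{ij}^3a_j\Big\|+\delta\le\sqrt{K(K-1)}\,\mu^2+\delta.$$
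So $\varphi$ increases along every geodesic from $a_i$ once the distance exceeds $5\mu^2+2\delta$, which is less than the radius of the cap. The minimum over the cap is therefore attained within that distance. Strong convexity makes it the only critical point. ∎

## Appendix B. Optimization Landscape of the Vector Problem

### B.1 Proof of Theorem 2.5

Let $\gamma=\Delta/(1100n)$. On the sphere, $\varphi_{\rm DL}=\varphi_{\rm T}-e/4+\text{const}$, where
$$e(q)=\frac1{3\theta(1-\theta)p}\sum_k\big(\langle q,y_k\rangle^4-\mathbb E\langle q,y_k\rangle^4\big).$$
By Lemma E.1, $\max|e|\le\gamma$ with probability at least $1-e^{-n}$. Lemma A.1 then handles the caps.

Suppose that $\|\operatorname{grad}\varphi_{\rm DL}(q)\|\le\gamma$ and $\operatorname{Hess}\varphi_{\rm DL}(q)\succeq-\gamma I$. We show that $q$ lies in a cap. Put
$$\zeta=A^\top q,\qquad f=\|\zeta\|_4^4,\qquad M=\sum_j\zeta_j^2a_ja_j^\top,$$
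and relabel so that $t:=\zeta_1^2=\|\zeta\|_\infty^2$. Since $\|\zeta\|^2=K$, we have $t\ge1/n$ and $f\le Kt$.

**Second-order condition.** By (T1), $Mq=fq+g$ with $g\perp q$ and $\|g\|\le2\gamma$. Also $3v^\top Mv\le f+5\gamma$ for unit $v\perp q$. Therefore
$$ta_1a_1^\top\preceq M\preceq\frac{f+11\gamma}3(I+2qq^\top).$$
As in [QZL+19], we test along the most correlated atom, here using the vector $a_1-\frac23\zeta_1q$. This gives
$$3t-2t^2\le f+11\gamma.\tag{B.1}$$
Dividing by $t$ yields
$$2t\ge3-K-11\gamma n\ge3\mu+\Delta/2.\tag{B.2}$$

**First-order condition.** The inner product of $Mq=fq+g$ with $a_1$ reads $(f-t)\zeta_1=\sum_{j\ne1}G_{1j}\zeta_j^3-\langle g,a_1\rangle$. Hence $f-t\le\mu(K-t)+2\gamma\sqrt n$. Combining this with (B.1),
$$(2t-3\mu)(1-\mu-t)+\mu\Delta=2t(1-t)-\mu(K-t)\le13\gamma n<\Delta/80.$$
If $t<39/40$, then $1-\mu-t>0$. By (B.2), the left side is then at least $\frac\Delta2(1-t)>\Delta/80$, a contradiction. ∎

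### B.2 Proof of Proposition 2.6

The $s\times s$ matrix $\Gamma=(1-\nu)I+\nu\mathbf 1\mathbf 1^\top$ has eigenvalue $K$ on $u=\mathbf 1/\sqrt s$ and eigenvalue $1-\nu>0$ on $u^\perp$. Let $A_1$ be block diagonal with $n/s$ blocks $\Gamma^{1/2}$. Its columns are unit vectors with coherence $\nu$.

Let $E$ be the sum of the $n/s$ copies of $u^\perp$, of dimension $D=n-n/s\ge n/2$. Put $N=m-n$. The hypothesis gives $K>\frac{3s}{s+2}\ge2-\frac1s$, so $N>D$.

Let $A_2$ be a UNTF of $N$ vectors for $E$. Its frame bound is $N/D=K-1+\nu$, so $A=[A_1\ A_2]$ is a UNTF. At $q=u\oplus0$, exactly $s$ entries of $\zeta$ are nonzero, and each equals $\sqrt{K/s}$. Thus $M=\frac Ks\Gamma\oplus0$ and $f=K^2/s$. It follows that $Mq=fq$ and
$$\operatorname{Hess}\varphi_{\rm T}(q)\succeq\frac Ks\big(K-3(1-\nu)\big)I\succ0.$$

It remains to make $A_2$ incoherent. Choose $\lfloor D/2\rfloor$ distinct frequencies $\omega$ at random from $\{1,\dots,\lfloor(N-1)/2\rfloor\}$. Give the $j$th vector the coordinates $\sqrt{2/D}\cos(2\pi j\omega/N)$ and $\sqrt{2/D}\sin(2\pi j\omega/N)$, with one more coordinate $D^{-1/2}$ if $D$ is odd. This is a real harmonic UNTF.

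The inner product of two distinct vectors is $\frac2D\sum_\omega\cos(2\pi(j-j')\omega/N)+O(1/D)$, with mean $O(1/D)$. By Hoeffding's inequality for sampling without replacement and a union bound, some choice makes all of these $O(\sqrt{\log m/n})$. By (T4), a random rotation of $A_2$ within $E$ gives the same bound against the columns of $A_1$ with positive probability. ∎

## Appendix C. Optimization Landscape of the Lifted Problem

Define $S(x)=\sum_ix_ia_ib_i^\top=AD_xB^\top$. Theorem 3.1 follows from the next proposition, whose hypotheses we verify in Appendix D.

**Proposition C.1.** Let $A$ have unit columns, with $m\le\varepsilon n^2$ and $\|H\|\le\Lambda$ for some $1\le\Lambda\le m$. Suppose that the following hold, for all $x\in\mathbb R^m$:

- **(C1)** $\max_i\|(H-I)e_i\|\lesssim\varepsilon$ and $\|G\odot H-I\|\lesssim\varepsilon\Lambda^{-2}$.
- **(C2)** $\big|\sum_{i\ne j}G_{ij}\langle v_i,a_j\rangle\langle v_j,a_i\rangle\big|\lesssim\varepsilon\sum_i\|v_i\|^2$ whenever $v_i\perp a_i$ for all $i$.
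- **(C3)** $\|(AD_xH_0D_xA^\top)^\circ\|_F\lesssim\varepsilon\Lambda^{-3/2}\|x\|_4^2$.
- **(C4)** $\beta:=\|\widehat T-T\|\lesssim\varepsilon$ and $\|S(x)(I-P)\|_F\lesssim\varepsilon\Lambda^{-7/4}m^{-1/4}\|x\|$.

If $\varepsilon$ is small enough, the conclusions of Theorem 3.1 hold.

### C.1 Nearly Sign-Invariant Quartics Are Benign

**Lemma C.2.** Let $\Omega\ge1$, and let $W,N$ be symmetric $m\times m$ matrices with
$$\|W\|\le\Omega,\qquad\max_{i,j}|(W-I)_{ij}|\le\eta,\qquad\|N-I\|\le\eta/\Omega.$$
Put $f_0(x)=\langle x^{\odot2},Wx^{\odot2}\rangle$. Let $f$ be a quartic form with $|f(x)-f_0(x)|\le\eta\|x\|_4^4$ for all $x$. If $\eta$ is below an absolute constant, then $\varphi=-f/4$ is $(c/m)$-benign on the unit sphere of the inner product $x^\top Ny$. Its minimizers are within $O(\eta)$ of the points $\pm e_i$.

*Proof.* **The caps.** The entrywise bound on $W$ gives
$$\big|f(x)-\|x\|_4^4\big|\le2\eta\|x\|^4.\tag{C.1}$$
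In the isometric coordinates $z=N^{1/2}x$, the form $f$ therefore differs from $\|z\|_4^4$ by $O(\eta)$ on the standard sphere. Lemma A.1, applied to the dictionary $I_m$, provides the caps $z_i^2\ge39/40$ and their minimizers.

**Outside the caps.** Here $\sigma:=\|x\|_4^4$ satisfies $\frac1{2m}\le\sigma\le0.98$. Write $f=f(x)$. Then $|f|\le2\Omega\sigma$, and $f\le0.99$ by (C.1).

Let $\xi$ be uniform on $\{\pm1\}^m$, and set
$$v=x\odot\xi,\qquad\rho=x^\top Nv,\qquad w=v-\rho x.$$
The vector $w$ is tangent at $x$, and $\rho^2+w^\top Nw=v^\top Nv\le2$. Let $\tau$ be the symmetric 4-linear form of $f$. Then
$$\begin{aligned}-\operatorname{Hess}\varphi[w,w]&=3\tau(x,x,w,w)-f\,w^\top Nw\\&=3\tau(x,x,v,v)-f\,v^\top Nv-2f\rho^2-6\rho\,\tau(x,x,x,w).\end{aligned}\tag{C.2}$$
The last term has absolute value at most $12\|\operatorname{grad}\varphi\|$.

For the first term, use $12\tau(x,x,v,v)=f(x+v)+f(x-v)-2f(x)-2f(v)$. Replacing $f$ by $f_0$ on the right costs $O(\eta\sigma)$. With $u=x^{\odot2}$, we have $(x\pm v)^{\odot2}=2(u\pm u\odot\xi)$. Hence
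$$3\tau(x,x,v,v)=f+2\langle u\odot\xi,W(u\odot\xi)\rangle+O(\eta\sigma),$$
whose expectation is $f+2\sigma+O(\eta\sigma)$.

Next, $v^\top Nv=1+O(\eta/\Omega)$ and $\rho=\langle u,\xi\rangle+O(\eta/\Omega)$. Thus $\mathbb E\rho^2=\sigma+O(\eta/\Omega)$. Taking expectations in (C.2),
$$\mathbb E\big[-\operatorname{Hess}\varphi[w,w]\big]\ge2\sigma(1-f)-O(\eta\sigma)-12\|\operatorname{grad}\varphi\|\ge\frac\sigma{100}-12\|\operatorname{grad}\varphi\|.$$
So either $\|\operatorname{grad}\varphi\|\ge\sigma/2400$, or $\lambda_{\min}(\operatorname{Hess}\varphi)\le-\sigma/400$. ∎

### C.2 Coordinates on $\mathcal L$

The restriction $v_i\perp a_i$ used below parallels the non-degeneracy condition of [HSS19].

**Lemma C.3.** Under the hypotheses of Proposition C.1, let $\widehat S(x)$ be the projection of $S(x)$ onto $\mathcal L$. Then $\widehat S:\mathbb R^m\to\mathcal L$ is a bijection, and
$$\|\widehat S(x)-S(x)\|_F\lesssim\varepsilon\Lambda^{-7/4}m^{-1/4}\|x\|.\tag{C.3}$$
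Moreover $\|\widehat S(x)\|_F^2=x^\top Nx$ with $\|N-I\|\lesssim\varepsilon\Lambda^{-2}$.

*Proof.* **Injectivity.** Since $S=S(x)\in\mathcal Y$, we have $\langle S,(I-\Pi\mathcal P\Pi)S\rangle=\|S(I-P)\|_F^2$. By the definition of $\mathcal L$, the left side is at least $\frac12\|S-\widehat S(x)\|_F^2$. So (C4) gives (C.3).

As $\|S(x)\|_F^2=x^\top(G\odot H)x$ and $\Lambda\le m$, the bound on $N$ follows from (C1). Hence $\widehat S$ is injective, and it remains to prove $\dim\mathcal L\le m$.

**A bound on $\Pi$.** View $R\in\mathbb R^{n\times d}$ as a 3-tensor that is symmetric and traceless in its last two indices. Let $R^\sharp$ be $R$ with its first two indices swapped, and let $\operatorname{tr}_{12}R\in\mathbb R^n$ be its trace over those indices.

Every symmetric 3-tensor is a traceless one plus the symmetrization of some $w\otimes I$. Therefore $\mathcal Y$ is the orthogonal sum of the traceless symmetric tensors and the tensors
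$$L(w)_{abc}=\delta_{ab}w_c+\delta_{ac}w_b-\tfrac2nw_a\delta_{bc}.$$
We have $\langle R,L(w)\rangle=2\langle\operatorname{tr}_{12}R,w\rangle$ and $\|L(w)\|_F^2=2(n+1-\frac2n)\|w\|^2\ge2n\|w\|^2$. The full symmetrization of $R$ has squared norm $\frac13\|R\|_F^2+\frac23\langle R,R^\sharp\rangle$. Consequently
$$\|\Pi R\|_F^2\le\tfrac13\|R\|_F^2+\tfrac23\langle R,R^\sharp\rangle+\tfrac2n\|\operatorname{tr}_{12}R\|^2.\tag{C.4}$$

**Dimension.** Let $Q=QP$ have unit norm. Inverting $\widehat T$ on the range of $P$ gives $Q'$, depending linearly on $Q$, with $Q'\widehat T=Q$ and $\|Q'\|_F\le2$. Let $v_i$ be the columns of $Q'B$, and put $R=Q'T=\sum_iv_ib_i^\top$. Then
$$\|Q-R\|_F\le2\beta,\qquad\sum_i\|v_i\|^2=\langle Q',R\rangle\le3.$$
Impose on $Q$ the $m$ linear conditions $v_i\perp a_i$. Regarding $b_i$ as a matrix, we then have $b_iv_i=-v_i/n$. So $\|\operatorname{tr}_{12}R\|^2=n^{-2}\|\sum_iv_i\|^2\le3m/n^2$. By (C2),
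$$\langle R,R^\sharp\rangle=\sum_{i,j}\langle b_jv_i,b_iv_j\rangle=\sum_{i\ne j}G_{ij}\langle v_i,a_j\rangle\langle v_j,a_i\rangle+\frac1{n^2}\Big\|\sum_iv_i\Big\|^2=O(\varepsilon).$$
Thus (C.4) gives $\|\Pi Q\|_F^2\le\frac13+O(\varepsilon)<\frac12$ on a subspace of codimension at most $m$ in the range of $\mathcal P$. By Courant–Fischer, $\mathcal P\Pi\mathcal P$ has at most $m$ eigenvalues in $[\frac12,1]$. It has the same nonzero spectrum as $\Pi\mathcal P\Pi$, so $\dim\mathcal L\le m$. ∎

### C.3 Proof of Proposition C.1

Write $S=S(x)$ and $\widehat S=\widehat S(x)$. Since $SS^\top=AD_xHD_xA^\top$,
$$(SS^\top)^\circ=hBx^{\odot2}+(AD_xH_0D_xA^\top)^\circ,\qquad\|Bx^{\odot2}\|\le\sqrt\Lambda\,\|x\|_4^2.$$
Using (C3) and $\|x\|\le m^{1/4}\|x\|_4$, we get
$$\|S\|^2\le\|(SS^\top)^\circ\|_F+\|S\|_F^2/n\lesssim\sqrt\Lambda\,\|x\|_4^2.$$
By (C.3), $\|\widehat S-S\|_F\lesssim\varepsilon\Lambda^{-7/4}\|x\|_4$. Expanding $\widehat S\widehat S^\top$ now gives
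$$\|(\widehat S\widehat S^\top)^\circ-hBx^{\odot2}\|_F\lesssim\varepsilon\Lambda^{-3/2}\|x\|_4^2.$$

Put $f(x)=-4\varphi_{\rm L}(\widehat S(x))$ and $W=h^2B^\top\widehat TB$. Since $\|\widehat T\|\le2\Lambda$,
$$\big|f(x)-\langle x^{\odot2},Wx^{\odot2}\rangle\big|\lesssim\varepsilon\|x\|_4^4,\qquad\|W\|\le2\Lambda^2.$$
The entries of $B^\top\widehat TB-H^2$ are at most $\beta$ in size. Those of $H^2-I=2(H-I)+(H-I)^2$ are $O(\varepsilon)$ by (C1), and $1-h=1/n\le\varepsilon$. So Lemma C.2 applies with $\Omega=2\Lambda^2$ and $\eta=O(\varepsilon)$.

Finally, $\widehat S$ is an isometry from the $N$-sphere onto the unit sphere of $\mathcal L$, and $\|\widehat S(e_i)-a_ib_i^\top\|_F\lesssim\varepsilon$. This proves the proposition. For the loss of Remark 3, take $W=h^2H$. ∎

## Appendix D. Tight Frames and Random Dictionaries

### D.1 Proof of Theorem 3.1(b)

We have $0\preceq H\preceq G\odot G$, and $G\odot G$ has nonnegative entries with row sums $K$. So we may take $\Lambda=K$. The hypothesis gives $K\le\varepsilon n^{1/4}$, hence $m\le\varepsilon n^2$. Since $\mu^2\ge1/n$,
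$$\|(H-I)e_i\|^2\le\sum_{j\ne i}G_{ij}^4+\frac m{n^2}\le2\mu^2K.\tag{D.1}$$
Conditions (C1)–(C3) now follow from $\mu K^3\le\varepsilon$:

- For (C1), Cauchy–Schwarz bounds the absolute row sums of $G\odot H-I=G\odot(H-I)$ by $\sqrt2\mu K$.
- The left side of (C2) is at most $\mu\sum_{i,j}\langle v_i,a_j\rangle^2=\mu K\sum_i\|v_i\|^2$.
- The left side of (C3) is at most $K\big(\sum_{i\ne j}x_i^2x_j^2H_{ij}^2\big)^{1/2}\le\sqrt2\mu K^{3/2}\|x\|_4^2$.

For (C4), Lemma E.2 gives $\beta\lesssim\varepsilon K^{-5/2}m^{-1/4}$. Let $z=(I-P)b_i$. Then $\|B^\top z\|^2\le(\frac12+\beta)\|z\|^2\le\|z\|^2$. Since $(I-T)b_i=B(I-H)e_i$,
$$\tfrac12\|z\|^2\le\langle z,(I-\widehat T)b_i\rangle\le\beta\|z\|+\|B^\top z\|\,\|(H-I)e_i\|.$$
By (D.1), $\|z\|\lesssim\beta+\mu\sqrt K$. Therefore
$$\|S(x)(I-P)\|_F\le\sqrt K\,\|x\|\max_i\|(I-P)b_i\|\lesssim(\sqrt K\beta+\mu K)\|x\|\lesssim\varepsilon K^{-7/4}m^{-1/4}\|x\|.\qquad∎$$

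### D.2 Proof of Theorem 3.1(a)

Put $\ell=\log n$ and $\alpha=(m/n^2)^{1/4}$, so that $\alpha\ell^3\le\varepsilon$. Each of the next three lemmas holds with probability at least $1-Cn^{-10}$.

**Lemma D.1.** We have $\max_{i\ne j}|G_{ij}|\le\mu:=C_0\sqrt{\ell/n}$ and $\|A\|^2\le C_0K$. Also $\|A_J\|^2\le C_0\ell$ for all $|J|\le n$. Here $C_0\ge1$ is absolute.

*Proof.* Apply (T4) and union bounds. There are at most $e^{2n\ell}$ sets of size $n$. ∎

**Lemma D.2.** We have $\|H-I\|\lesssim\alpha^2\ell^{3/2}$, and (C2) holds with $\alpha^2\ell$ in place of $\varepsilon$.

*Proof.* Label $[m]$ by distinct vectors in $\mathbb F_2^k$ with $2^k<2m$. The kernels of the linear functionals give fewer than $2m$ subsets $J\subset[m]$, and exactly half of them separate any given pair. So a symmetric block matrix with zero diagonal blocks has norm at most twice the largest norm of its $(J,J^c)$ submatrices.

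Fix such a $J$ and condition on $A_J$. For $j\notin J$ we define linear maps $\Psi_j$ depending only on $a_j$, and apply (T3) with $t=30\ell$ to
$$\Psi_j^\top\Psi_j\,\mathbf 1\Big\{\max_{i\in J}|G_{ij}|\le\mu\Big\}.$$
These matrices have dimension at most $n^3$. On the event of Lemma D.1, all the indicators equal one.

**The matrix $H$.** Take $\Psi_jz=\langle B_Jz,b_j\rangle$. We may use $R=m\mu^4$ and, by (T4), $\nu=2\alpha^4\|B_J\|^2$. A union bound over $J$ gives
$$\|H_0\|^2\lesssim\alpha^4(\|H\|+\ell^3)\le\alpha^4(1+\|H_0\|+\ell^3).$$
Since $1/n\le\alpha^2$, the first claim follows.

**Condition (C2).** For $v=(v_i)_{i\in J}$ with $v_i\perp a_i$, take $\Psi_jv=\sum_{i\in J}\langle v_i,a_j\rangle\,b_ia_j$. Since $v_j\perp a_j$, the $(J,J^c)$ part of the form in (C2) equals $\sum_{j\notin J}\langle v_j,\Psi_jv\rangle$. We may use $R=(\mu\|A_J\|+\sqrt m/n)^2$.

The $k$th coordinate of $\Psi_jv$ is $a_j^\top Z_ka_j$, where $Z_k=\sum_{i\in J}(b_ie_k)v_i^\top$. These matrices satisfy
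$$\sum_k(\operatorname{tr}Z_k)^2=\Big\|\sum_ib_iv_i\Big\|^2\le\|v\|^2,\qquad\sum_k\|Z_k\|_F^2\le\|B_J\|^2\|v\|^2.$$
So (T4) allows $\nu=\alpha^4(1+2\|B_J\|^2)$. On the events already established, $\nu+R\ell\lesssim\alpha^4\ell^2$. Cauchy–Schwarz gives the second claim. ∎

**Lemma D.3 (Uniform relative error).** For all $x\in\mathbb R^m$,
$$\|(AD_xH_0D_xA^\top)^\circ\|_F\lesssim\alpha\ell^3\|x\|_4^2.$$

*Proof.* Call a family $(a_j)_{j\in J}$ *good* if $\|B_J\|\le2$ and $\|A_I\|^2\le C_0\ell$ for all $I\subset J$ with $|I|\le n$. By Lemmas D.1 and D.2, the whole dictionary is good with probability at least $1-Cn^{-10}\ge\frac34$. Subfamilies of a good family are good.

**Step 1: two sign vectors.** Fix $u,v\in\{0,\pm1\}^m$ with disjoint supports $J,J'$ of sizes $s\ge s'\ge1$. Condition on a good family $(a_k)_{k\in J'}$. Put $V=S(v)$ and $\omega=\|A_{J'}\|$. Since $s'\le n^2$,
$$\omega^2\le C_0\ell\lceil s'/n\rceil\lesssim\ell\sqrt{s'},\qquad\|V\|\le2\omega,\qquad\|V\|_F\le2\sqrt{s'}.$$
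As a function of $\mathbf a=(a_j)_{j\in J}$, let
$$F(\mathbf a)=\|(AD_uHD_vA^\top)^\circ\|_F=\Big\|\Big(\sum_{j\in J}u_ja_j\big(Vb(a_j)\big)^\top\Big)^\circ\Big\|_F.$$
The summands are independent, and centered because they are odd in $a_j$. By (T4), $\mathbb EF^2\le8ss'/n^2$. Markov's inequality shows that
$$\mathcal G=\{\mathbf a\text{ is good and }F(\mathbf a)\le6\sqrt{ss'}/n\}$$
has probability at least $\frac12$.

**Step 2: a Lipschitz bound between good families.** Let $\mathbf a,\mathbf a'$ be good. Put $w_j=a_j-a_j'$, and suppose $\sum_j\|w_j\|^2\le r^2\le n$. We claim that
$$|F(\mathbf a)-F(\mathbf a')|\lesssim\sqrt\ell\,\omega r.\tag{D.2}$$
By duality, $F(\mathbf a)=\sup_U\sum_ju_jZ(a_j,a_j,a_j)$. Here $U$ ranges over traceless matrices with $\|U\|_F=1$, and $Z=UV=\sum_kv_k(Ua_k)\otimes b_k$ is viewed as a trilinear form.

We have $\|Z\|_F\le2\omega$. Since $U$ is traceless, $a_k^\top Ua_k=\langle b_k,U\rangle$, and so
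$$\|\operatorname{tr}_{12}Z\|=\Big\|\sum_kv_k\langle b_k,U\rangle a_k-\frac1nUAv\Big\|\le\omega\Big(2+\frac{\sqrt{s'}}n\Big)\le3\omega.$$
Because $Z$ is symmetric in its last two arguments,
$$Z(a_j,a_j,a_j)-Z(a_j',a_j',a_j')=Z(w_j,a_j,a_j)+2Z(a_j',a_j',w_j)+Z(a_j',w_j,w_j).$$
We sum each of the three terms against $u_j$.

- Since $Z$ is traceless in its last two indices, the first sum is $\langle Z,\sum_ju_jw_j\otimes b(a_j)\rangle$. Its absolute value is at most $2\omega\cdot2r$, because $\mathbf a$ is good.
- Write $a_j'a_j'^\top=b(a_j')+I/n$. Then $|\sum_ju_jZ(a_j',a_j',w_j)|\le2\omega\cdot2r+3\omega\sqrt s\,r/n\le7\omega r$.
- The tensor $\sum_ju_ja_j'\otimes w_j\otimes w_j$ is the product of the matrix with columns $\|w_j\|a_j'$ and a matrix of Frobenius norm at most $r$. The weights $\|w_j\|^2/4$ lie in $[0,1]$ and sum to at most $n$. They are therefore a convex combination of indicators of sets of size at most $n$. Hence $\|\sum_j\|w_j\|^2a_j'a_j'^\top\|\le4C_0\ell$, and the third sum is $O(\sqrt\ell\,\omega r)$.

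This proves (D.2).

**Step 3: a union bound.** Take $r^2=C_1s\ell/n$, which is at most $n$ when $\varepsilon$ is small. By (T5), $\mathbf a$ is within distance $r$ of $\mathcal G$, except with probability $2e^{-cC_1s\ell}$. If $\mathbf a$ is also good, then (D.2) gives
$$F(\mathbf a)\lesssim\frac{\sqrt{ss'}}n+\ell^{3/2}s'^{1/4}\sqrt{\frac sn}\lesssim\alpha\ell^{3/2}(ss')^{1/4}.$$
For each $s$ there are at most $(2m+1)^{2s}\le e^{6s\ell}$ pairs $(u,v)$. Choose $C_1$ large, sum over $s$, and handle $s<s'$ by transposition. With probability at least $1-Cn^{-10}$, all disjointly supported sign vectors then satisfy
$$\|(AD_uHD_vA^\top)^\circ\|_F\lesssim\alpha\ell^{3/2}\|u\|_4\|v\|_4.\tag{D.3}$$

**Step 4: general vectors.** Let $x_{(1)}\ge\dots\ge x_{(m)}$ be the sorted magnitudes of $x$, with $x_{(m+1)}=0$. Then $x=\sum_sc_su^{(s)}$, where $c_s=x_{(s)}-x_{(s+1)}$ and $u^{(s)}$ carries the signs of the $s$ largest entries. Summation by parts and Hölder's inequality give
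$$\sum_sc_s\|u^{(s)}\|_4\le\sum_sx_{(s)}s^{-3/4}\lesssim\ell^{3/4}\|x\|_4.$$
So (D.3) extends to all disjointly supported real vectors, with $\ell^3$ in place of $\ell^{3/2}$. Finally, $D_xH_0D_x=4\,\mathbb E[D_{x_I}HD_{x_{I^c}}]$ for a uniformly random subset $I\subset[m]$. The triangle inequality completes the proof. ∎

**Completing the proof of Theorem 3.1(a).** Take $\Lambda=2$. Since $G$ is positive semidefinite with unit diagonal, Schur's inequality gives $\|G\odot(H-I)\|\le\|H-I\|$. Lemmas D.2 and D.3 therefore yield (C1)–(C3).

Lemma E.2, applied conditionally on $A$, gives $\beta\lesssim\varepsilon m^{-1/4}$. The nonzero eigenvalues of $T$ are those of $H$, so they exceed $\frac34$. The eigenvalues of $\widehat T$ on the range of $I-P$ are below $\frac12$. Since the rows of $S(x)$ lie in the range of $T$, the Davis–Kahan theorem gives $\|S(x)(I-P)\|_F\le4\beta\|S(x)\|_F$. This proves (C4), and Proposition C.1 applies. ∎

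## Appendix E. Measure Concentration

**Lemma E.1.** Let $A$ be a UNTF with $K\le3$, and let $e$ be as in Appendix B.1. With probability at least $1-e^{-n}$,
$$\max_{\|q\|=1}|e(q)|\lesssim\sqrt{\frac n{\theta p}}+\frac{n^2}{\theta p}.$$

*Proof.* Fix $q$. Given the support of the code, $\langle q,y\rangle$ is a centered Gaussian. Its conditional variance is at most $K$ and has mean $\theta K$. Hence $\|\langle q,y\rangle^4\|_{L^s}\lesssim s^2\theta^{1/s}$.

For $2\le s\le r$ and $b>0$, concavity gives $sb^{1/s}\le r+2\sqrt b$. Taking $b=\theta p/r$ in (T2),
$$\|e(q)\|_{L^r}\lesssim\sqrt{\frac r{\theta p}}+\frac{r^2}{\theta p}.$$
Set $r=4n$, and apply Markov's inequality at each point of a $\frac18$-net of size at most $17^n\le e^{3n}$. By (T1), the maximum of $|e|$ on the sphere is at most twice its maximum on the net. ∎

**Lemma E.2.** Let $A$ have unit columns, with $\|A\|^2\lesssim K$ and $\|H\|\lesssim K$. Suppose $p\ge m$ and $\beta_0^2:=\theta K^2m^2\log^5p/p\le1$. Then $\|\widehat T-T\|\lesssim\beta_0$ with probability at least $1-Cp^{-10}$.

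*Proof.* For a traceless symmetric $Z$, independence of the coefficients gives
$$\mathbb E\langle v_k,Z\rangle^2=4\theta^2\|A^\top ZA\|_F^2,$$
$$\mathbb E\langle u_k,Z\rangle^2=2\operatorname{Var}(y^\top Zy)=4\theta^2\|A^\top ZA\|_F^2+6\theta(1-\theta)\langle Z,TZ\rangle.$$
Thus $\mathbb E\widehat T=T$, and both second-moment matrices have norm $O(\theta K^2)$.

Given a support of size $j$, the sample $y$ is Gaussian with $\mathbb E\|y\|^2=j$. Since $\theta m\ge1$, Chernoff's bound and Gaussian tails give $\|y\|^2\lesssim\theta m\log^2p$, except with probability $O(p^{-20})$. So, with probability $1-O(p^{-19})$, all $\|u_k\|^2$ and $\|v_k\|^2$ are at most $R=C\theta^2m^2\log^4p$.

Since $\mathbb E\|y\|^8\lesssim m^4$, truncating at $R$ changes the second-moment matrices by $O(m^2p^{-10})$. Applying (T3) with $t=20\log p$ to the two truncated sums gives
$$\|\widehat T-T\|\lesssim\frac1\theta\left(\sqrt{\frac{\theta K^2R\log p}p}+\frac{R\log p}p+\frac{m^2}{p^{10}}\right)\lesssim\beta_0.\qquad∎$$
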